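# On the later stages of projection pursuit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall showed that the first projective approximation to a smooth regression function can be estimated at the one-dimensional rate, within a region where the design density is bounded below. We study the later approximations, for compactly supported designs and errors with an exponential moment. Kernel smoothing of residuals with the usual window can lose the rate at the second stage, even if the orientations are known. Suppose next that the projections are $q$-dimensional, that the density and regression function have $r\ge2$ bounded derivatives, and that the orientations are regular minima and pairwise transversal. At each stage $k\ge2$, in dimension $p\ge kq$, the minimax error at the centre of a spherical region has exponent $\min\{r/(2r+q),\,r^2/(r+q)^2\}$. Thus the $q$-dimensional rate survives exactly when $r/q$ exceeds the golden ratio. If $q>r$ and $p=2q$, the second projective approximation is harder to estimate than the regression function itself.

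*Key words and phrases.* Data sparseness, kernel method, minimax lower bound, nonparametric regression, projection pursuit.

## 1. Introduction

Projection pursuit regression approximates a function of $p$ variables in stages. Each stage selects a low-dimensional projection, regresses the current residual on it, and subtracts the result. The attraction is that a $q$-variate regression with $r$ derivatives can be estimated with error $n^{-r/(2r+q)}$ (Stone [13]).

Hall [7] made this precise for the first stage and $q=1$, with no structural assumption on the regression function. He worked within a region $\mathscr A$ on which the design density is bounded below. His basic estimator uses an $r$th-order kernel and assumes $r+1$ derivatives. A variant, which undersmooths to find the orientation, is stated to need only $r$ derivatives if $r\ge3$, and slightly more than $5/2$ if $r=2$. He remarked that later stages have similar properties, and that his techniques apply to $q$-dimensional projections.

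We determine how far these results extend. Restriction to $\mathscr A$ turns out to shield only the first stage from data sparseness. Our conclusions are as follows.

First, let $q=1$ and let the design density have $s\ge r$ derivatives, where $s^2/(s+1)<r$. With the usual window $h$, the kernel estimate of the second curve can have error $h^{s^2/(s+1)+o(1)}$ along a subsequence, instead of $h^r$. This happens even with the true orientations. So most of the extra derivative, which undersmoothing removes at the first stage, is needed again at the second.

Second, if $r<\frac12(1+\sqrt5)q$, no estimator attains the $q$-dimensional rate at later stages. For $k\ge2$, $p\ge kq$ and $\mathscr A$ a ball, the worst-case pointwise error at stage $k$ is at least of order $n^{-r^2/(r+q)^2}/\log n$.

Third, this exponent is exact. If the orientations are regular minima and pairwise transversal, every fixed stage can be estimated with pointwise error $O_p(n^{-r/(2r+q)}+n^{-r^2/(r+q)^2})$, the orientations being unknown. For $q=1$ this restores the one-dimensional rate at all stages with only $r$ derivatives.

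The square in the exponent has a simple explanation. The second approximation averages the first along flats which leave $\mathscr A$. Put $\gamma=r/(r+q)$. The first approximation cannot be resolved where its marginal density is below about $n^{-\gamma}$. But a smooth joint density whose marginal is $B$ can be as large as $B^\gamma$ on a given flat. The unresolved part can therefore receive weight $(n^{-\gamma})^\gamma$.

Section 2 describes the model and Section 3 develops the necessary calculus. The main results are stated in Section 4 and proved in Section 5.

The stagewise procedure is due to Friedman and Stuetzle [4]; see also Huber [9]. Chen [2] obtained dimension-free rates when the regression function is a sum of ridge functions. Zhan, Zhang and Xia [15] bounded the prediction error of greedy algorithms. Andresen [1] analysed the first stage without a structural model, and also its iteration. His conditions include a bounded conditional density for one projection given another, which is what our examples lack, at least uniformly. Ferrere, Gamboa and Loubes [3] found slower rates in additive regression caused by rough design densities which are bounded below. Gaïffas [5] treated densities vanishing at the point of estimation. In our examples the density is smooth, and is bounded below near that point. We know of no earlier lower bound separating later projective approximations from the first.

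The critical density level $n^{-\gamma}$ appears in Patschkowski and Rohde [12] and in Han, Jiao, Weissman and Wu [8]. Our minimax bound uses the moment-matching method of Lepski, Nemirovski and Spokoiny [11], in the Poisson form found in [14] and [8].

As to notation, $r\ge2$ and $1\le q<p$ are integers, and
$$\gamma=r/(r+q),\qquad \eta=n^{-r/(2r+q)}=n^{-\gamma/(1+\gamma)}.$$
Let $\Omega$ be the set of $q$-dimensional subspaces of $\mathbb R^p$. Write $\Pi_V$ for orthogonal projection onto $V$, and $d(V,W)=\|\Pi_V-\Pi_W\|$ in operator norm. A *ridge function along* $V$ is a Borel function of $\Pi_Vx$. We write $\|\cdot\|_{(r)}$ for the $C^r$ norm, $\|\cdot\|_t$ for the $L^t$ norm with respect to the design distribution, and $x^\iota$ for a monomial of degree $|\iota|$. A ratio with zero denominator is read as 0. The letters $c,C$ denote positive constants.

## 2. Successive projective approximations

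We observe
$$Y_i=G(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where the $X_i$ are independent with density $f$ on $\mathbb R^p$. The errors are independent of each other and of the $X_i$. They have a fixed distribution with mean zero and $Ee^{c|\varepsilon|}<\infty$ for some $c>0$. Let $\mathscr A$ be a nonempty, bounded, open, convex set.

For $V\in\Omega$ define
$$T_VH(x)=\int_{V^\perp}H(x+y)\,dy,\qquad P_VR=T_V(fR)/T_Vf. \tag{2.1}$$
Thus $T_Vf$ is the density of $\Pi_VX$, and $P_V$ is conditional expectation given $\Pi_VX$. Put $R_0=G$. For $k\ge1$ let $V_k$ minimize
$$S_k(V)=\int_{\mathscr A}(R_{k-1}-P_VR_{k-1})^2f, \tag{2.2}$$
and put
$$G_k=P_{V_k}R_{k-1},\qquad R_k=R_{k-1}-G_k. \tag{2.3}$$
We call $G_k$ the $k$th projective approximation. For $k=q=1$ this is Hall's definition. He does not write out the later stages; (2.3) is the usual recursion [4, 9].

Let $\mathscr F_k(L)$, for $L\ge1$, be the class of pairs $(f,G)$ satisfying the following conditions.

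(2.4) $\|f\|_{(r)}\le L$ and $\|G\|_{(r)}\le L$. Also $f(x)=0$ for $\|x\|>L$, and $f\ge1/L$ within distance $1/L$ of $\mathscr A$.

(2.5) $S_j(V)-S_j(V_j)\ge d(V,V_j)^2/L$ for all $V\in\Omega$ and $j\le k$.

(2.6) $\|\Pi_{V_i}\Pi_{V_j}\|\le1-1/L$ for $i<j\le k$.

Conditions (2.4) and (2.5) are uniform versions of Hall's conditions on smoothness, support and regularity of the minimum. Condition (2.6) is transversality. For $q=1$ it says that the successive directions are separated. Note that $|R_j|\le2^jL$, and that $T_Vf\ge c$ on the closure of $\mathscr A$ for every $V$.

We now define the kernel estimator for $q=1$. As in [7], let $K$ be Hölder continuous and compactly supported, with integral 1 and vanishing moments of orders $1,\dots,r-1$. Let $h\sim\text{const.}\,n^{-1/(2r+1)}$. For a unit vector $\theta$, let $\hat g_\theta(u)$ be
$$\sum_iY_iK\{(u-\theta\cdot X_i)/h\}\Big/\sum_iK\{(u-\theta\cdot X_i)/h\},$$
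truncated at $\pm(\log n)^2$. The truncation guards against small denominators. If $K\ge0$ it is inactive with probability tending to 1. Smoothing the residuals in a second direction $\theta'$ gives
$$\hat G_2(x;\theta,\theta')=\frac{\sum_i\{Y_i-\hat g_\theta(\theta\cdot X_i)\}K\{\theta'\cdot(x-X_i)/h\}}{\sum_iK\{\theta'\cdot(x-X_i)/h\}}. \tag{2.7}$$

## 3. Calculus for rough residuals

Outside $\mathscr A$, the function $G_1$ need not even be continuous. We therefore need a calculus for ridge functions which are merely bounded.

Assume (2.4). Fix $\tau>0$, and call $V$ and $W$ *transversal* if $\|\Pi_V\Pi_W\|\le1-\tau$. Constants may depend on $\tau$, and on the number and the bounds of the ridge functions involved.

Rotation through the principal angles joins any $V,V'\in\Omega$ by an *arc* $V(u)=e^{uN}V$, $0\le u\le u_0$. Here $N$ is skew-symmetric, $\|N\|\le1$, $u_0\le\frac\pi2d(V,V')$, and $d\{V(u),V\}\le d(V,V')$.

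**Theorem 3.1.** *Let $H=F\Phi$, where $F\in C^r$ has compact support and $\Phi$ is a bounded ridge function along $W$. If $V$ is transversal to $W$, then $T_VH\in C^r$ and*
$$\|\nabla^jT_VH\|\le C\,T_V(\|\nabla^jF\|\,|\Phi|),\qquad j\le r. \tag{3.1}$$
*Along an arc all of whose members are transversal to $W$,*
$$T_{V(u_0)}H-T_{V(0)}H=\int_0^{u_0}\operatorname{div}\Gamma_u\,du,\qquad \Gamma_u(x)=\int_{V(u)^\perp}H(x+y)Ny\,dy. \tag{3.2}$$
*If $\Phi\equiv1$, transversality is not needed.*

*Proof.* The matrix $J=(I-\Pi_W)(I-\Pi_V\Pi_W)^{-1}\Pi_V$ satisfies $\Pi_WJ=0$, $\Pi_VJ=\Pi_V$ and $\|J\|\le1/\tau$. Hence
$$T_VH(x)=\int_{V^\perp}F(Jx+y)\Phi(y)\,dy, \tag{3.3}$$
which gives (3.1).

For smooth $\Phi$, formula (3.2) follows on differentiating $\int_{V^\perp}H(x+e^{uN}y)\,dy$ in $u$. In general, approximate $\Phi$ boundedly and almost everywhere on $W$ by smooth ridge functions. Since $\Pi_W$ maps $V(u)^\perp$ onto $W$, representation (3.3) and dominated convergence allow passage to the limit on both sides. □

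Writing $y=(x+y)-x$ shows that the components of $\Gamma_u$ are combinations of the functions $T_{V(u)}(x^\iota H)$, $|\iota|\le1$, with coefficients affine in $x$. We shall use this repeatedly.

**Theorem 3.2.** *Let $R$ equal $G$ minus finitely many bounded ridge functions, along subspaces transversal to every member of the arc from $V$ to $V'$. Then for $\|x\|\le L$,*
$$|P_{V'}R(x)-P_VR(x)|\le C\min\{1,\ d(V,V')\,T_Vf(x)^{-1/2}\}. \tag{3.4}$$
*For $1\le t\le2$, the right-hand side has $\|\cdot\|_t$ norm at most $Cd(V,V')$.*

*Proof.* A nonnegative function on $\mathbb R^p$ with bounded second derivatives satisfies $\|\nabla f\|\le Cf^{1/2}$ (Glaeser [6]). Put $A(u)=T_{V(u)}(fR)(x)$ and $B(u)=T_{V(u)}f(x)$. Theorem 3.1 and the Cauchy–Schwarz inequality give
$$|A'|+|B'|\le CT_{V(u)}(f^{1/2})(x)\le CB^{1/2}.$$
Also $|A|\le CB$. If $u_0\le cB(0)^{1/2}$, then $B\ge B(0)/4$ along the arc, so that $|(A/B)'|\le CB(0)^{-1/2}$. Otherwise (3.4) follows from the boundedness of $R$.

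For the last assertion, integrate the square of the bound against the density $T_Vf$, which has bounded support in $V$. □

The next theorem limits the extent to which one stage can amplify the errors of another.

**Theorem 3.3.** *Let $\Phi\ge0$ be a bounded ridge function along $W$, and let $V$ be transversal to $W$. Let $\mu$ be Lebesgue measure on $\mathscr A$ plus surface measure on $\partial\mathscr A$. Then*
$$\sup_xT_V(f\Phi)(x)\le C\|\Phi\|_{1/\gamma},\qquad \int T_V(f\Phi)\,d\mu\le C\|\Phi\|_{1+1/r}. \tag{3.5}$$

*Proof.* Let $\rho(v,w)$ be the density of $(\Pi_VX,\Pi_WX)$ on $V\times W$, and put $B(w)=\int\rho(v,w)\,dv$. By transversality, $\rho$ has bounded support and bounded $C^r$ norm, and
$$T_V(f\Phi)(x)=\int\rho(\Pi_Vx,w)\Phi(w)\,dw.$$
Convolution in $v$ with a kernel of order $r$ shows that, for every $b>0$,
$$\rho(v,w)\le Cb^{-q}\int_{\|v'-v\|\le b}\rho(v',w)\,dv'+Cb^r.$$

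Suppose a finite measure $\nu$ gives mass at most $Cb^{q-j}$ to every cylinder $\{x:\|\Pi_Vx-v'\|\le b\}$. Integrating the last display and minimizing over $b$, we obtain
$$\int\rho(\Pi_Vx,w)\,d\nu(x)\le C\inf_{b>0}\{b^{-j}B(w)+b^r\}\le CB(w)^{r/(r+j)}.$$
Hölder's inequality on the bounded support of $B$ now gives $\int T_V(f\Phi)\,d\nu\le C\|\Phi\|_{1+j/r}$.

A point mass satisfies the hypothesis with $j=q$. The measure $\mu$ satisfies it with $j=1$. To see this, cut the cylinder to bounded length. The part of $\partial\mathscr A$ inside it lies on the boundary of a convex subset of the cylinder. Its area is therefore at most the surface area of the cylinder, which is $O(b^{q-1})$ for $b\le1$. The case $b>1$ is trivial. □

## 4. Properties of estimators at later stages

We begin with the kernel estimator (2.7). For noninteger $s$, $C^s$ denotes the Hölder class.

**Theorem 4.1.** *Let $q=1$ and $p\ge2$, and let $\mathscr A$ be the unit ball. Let $s\ge r$ and $e$ be real numbers with $s^2/(s+1)<e<r$. There exist a pair $(f,G)$ in some $\mathscr F_2(L)$, and a sequence of sample sizes, with the following properties.*

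*(a) $f\in C^s$ and $G\in C^\infty$. The criteria $S_1,S_2$ have positive definite Hessians at their minimizers, which are spanned by the first two coordinate vectors $\theta_1,\theta_2$.*

*(b) Along the sequence, for every $\xi>0$,*
$$P\Big\{\inf|\hat G_2(0;\theta,\theta')-G_2(0)|>n^{-\xi}h^{s^2/(s+1)}\Big\}\to1,$$
*where the infimum is over unit vectors with $\|\theta-\theta_1\|\le h^e$ and $\|\theta'-\theta_2\|\le h^e$.*

The infimum covers the true orientations, and any estimates with error $O_p(n^{-1/2})$ or $O_p(h^r)$. For $s=r$ we may take $e=r-\frac12$, and then it covers the whole of the cones over which Hall minimizes.

For $s=r=2$ the error is $n^{-4/15-o(1)}$, in place of $n^{-2/5}$. This is worse than the rate of an ordinary kernel estimator of $G$ in three dimensions.

The condition on $s$ is $s<\frac12\{r+(r^2+4r)^{1/2}\}$, which for $r=2$ reads $s<1+\sqrt3$. The theorem therefore applies under the smoothness stated for Hall's undersmoothing variant. It does not apply when $f$ has a full $r+1$ derivatives.

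Next we consider arbitrary estimators.

**Theorem 4.2.** *Let $k\ge2$ and $p\ge kq$, let $\mathscr A$ be the unit ball, and let $L$ be sufficiently large. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathscr F_k(L)}P\{|\hat T-G_k(0)|\ge cn^{-\gamma^2}(\log n)^{-\gamma(2-\gamma)}\}\ge\tfrac12, \tag{4.1}$$
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathscr F_k(L)}P\{|\hat T-G_k(0)|\ge c\eta\}>0. \tag{4.2}$$
*Result (4.1) also holds for estimation of $G_k$ in the norm of $L^2(\mathscr A)$, with threshold $cn^{-\gamma(1+\gamma)/2}(\log n)^{-2}$. All three bounds hold even if $G$ and $V_1,\dots,V_k$ are known.*

**Theorem 4.3.** *Let $\mathscr A$ be as in Section 2, and fix $k\ge1$ and $L$. There are estimators $\hat V_k$ and $\hat G_k$ such that, for each $x\in\mathscr A$ and uniformly over $\mathscr F_k(L)$,*
$$d(\hat V_k,V_k)=O_p(\eta+n^{-\max(\gamma^2,\gamma/2)}),\qquad \hat G_k(x)-G_k(x)=O_p(\eta+n^{-\gamma^2}).$$
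*If $k=1$, both errors are $O_p(\eta)$.*

Now $\gamma^2>\gamma/(1+\gamma)$ exactly when $r/q>\frac12(1+\sqrt5)$. Equality is impossible, since $r/q$ is rational. This gives the following conclusion.

**Corollary 4.4.** *Assume the conditions of Theorem 4.2. If $r>\frac12(1+\sqrt5)q$, the minimax rate for $G_k(0)$ is $n^{-r/(2r+q)}$. Otherwise it lies between $n^{-r^2/(r+q)^2}/\log n$ and $n^{-r^2/(r+q)^2}$, and is slower than the rate for $G_1(0)$ by a power of $n$.*

We have not determined the exact logarithmic factor in the second case.

For bivariate projections the loss occurs when $r=2$ or $3$. When $p=2q$, the value $G(0)$ can be estimated at rate $n^{-\gamma/2}$. So for $r=q=2$ and $p=4$ the second stage has the same exponent, $1/4$, as the full four-dimensional problem. For $q>r$ it has a smaller exponent than the full problem. The $L^2$ bound in Theorem 4.2 shows that a loss also occurs in integrated error when $q>\sqrt2\,r$.

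The estimator in Theorem 4.3 makes two fits at each stage. An ordinary kernel fit is reported on $\mathscr A$. A different fit, accurate at every level of the marginal density, is subtracted to form the residuals. This second fit searches over finite nets and is not intended for computation.

## 5. Proofs for Section 4

"With high probability" means with probability tending to 1. We use the following form of the continuity argument of [7].

**Lemma 5.1.** *Let $\zeta_i(y)=\zeta(X_i,\varepsilon_i,y)$, where $y$ ranges over a bounded Euclidean set. Suppose $|\zeta_i(y)|\le(1+|\varepsilon_i|)z(X_i,y)$, where $z\le M_n$, $M_n\ge1$ and $Ez(X,y)^2\le v_n$. Suppose also that $|\zeta_i(y)-\zeta_i(y')|\le n^C(1+|\varepsilon_i|)\|y-y'\|^\sigma$ for some $\sigma>0$. Then with high probability,*
$$\sup_y\Big|n^{-1}\sum_i\{\zeta_i(y)-E\zeta_i(y)\}\Big|\le C\{(v_nn^{-1}\log n)^{1/2}+M_nn^{-1}\log n\}.$$

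*Proof.* Apply Bernstein's inequality at each point of a grid of polynomial size. Choose the grid so fine that moving to the nearest grid point changes $\zeta_i$ by at most $n^{-2}(1+|\varepsilon_i|)$. □

All our examples come from one family. Write $x=(v,w,z)$, with $v,w\in\mathbb R^q$. Take an even $C^\infty$ density on $\mathbb R$ which is positive exactly on $(-2,2)$. For a vector $y$ of any length, let $\varphi(y)$ be the product of this density over the coordinates of $y$. Put $c_0=\int\|w\|^2\varphi(w)\,dw$ and $\mathscr U=(3,4)^q$. Let $\psi$ be an even $C^\infty$ density on $\mathbb R^q$, supported where the largest absolute coordinate lies in $[3,4]$. Define
$$F(x)=\{\varphi(v)\varphi(w)+\alpha(v,w)+\beta(v)\psi(w)\}\varphi(z),\qquad f=F/c_F,\qquad c_F=\int F. \tag{5.1}$$
Here $\alpha$ and $\beta$ are nonnegative, and vanish off $\mathscr U\times[-2,2]^q$ and $\mathscr U$ respectively. The function $\alpha$ is even in $w$, and $\|\alpha\|_{(r)},\|\beta\|_{(r)}\le a$.

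Let $G^0(v,w)$ be a compactly supported $C^\infty$ function, even in $w$, such that
$$G^0=\begin{cases}\|v\|^2+\lambda\|w\|^2&\text{on }[-2,2]^{2q},\\ 0&\text{on }\mathscr U\times[-2,2]^q,\\ 1&\text{on }\mathscr U\times\operatorname{supp}\psi.\end{cases}$$

**Lemma 5.2.** *Let $k\ge2$ and $p\ge kq$, and let $\mathscr A$ be the unit ball. There exist $\lambda\in(0,1/(2c_0))$, $a>0$, $L$ and $G\in C^\infty$ such that all pairs $(f,G)$ given by (5.1) lie in $\mathscr F_k(L)$ and have the same $V_1,\dots,V_k$. On $\mathscr A$,*
$$G_k(x)=\frac{\lambda(\|w\|^2-c_0)\varphi(w)-\int\alpha(v',w)g(v')\,dv'}{\varphi(w)+\int\alpha(v',w)\,dv'},\qquad g(v)=\frac{\beta(v)}{\beta(v)+\int\alpha(v,w')\,dw'}. \tag{5.2}$$
*If $k=2$, then $G=G^0$, the minimizers are the $v$-space and the $w$-space, and both Hessians are positive definite.*

*Proof.* Let $S^*$ be the criterion (2.2) for the density $\varphi(x)$ and the function $\|v\|^2$. It is smooth on $\Omega$, and vanishes at the $v$-space. It vanishes nowhere else, because $S^*(V)=0$ forces the gradient $(2v,0,0)$ to lie in $V$ for all small $v$.

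Subspaces near the $v$-space correspond to conditioning on $v+My$, where $y=(w,z)$ and $M$ is a small matrix. The derivative of $P_V\|v\|^2$ in direction $M$ is $2v\cdot My$ plus a function of $v$. This is not identically zero on $\mathscr A$ unless $M=0$. Hence the Hessian of $S^*$ at the $v$-space is positive definite.

It follows that a criterion satisfies (2.5) at the $v$-space, with a fixed constant, if it has three properties:

- it is uniformly close to $S^*$ on $\Omega$;
- it is $C^2$-close to $S^*$ on a fixed neighbourhood of the $v$-space;
- on that neighbourhood it is invariant under the reflection $v\mapsto-v$.

The last property makes the $v$-space a critical point, since the reflection sends $M$ to $-M$. The same principle holds for any other block of $q$ coordinates.

Let $k=2$. We have $c_FS_1=S^*+O(\lambda+a)$ uniformly. For $V$ near the $v$-space, the flats $x+V^\perp$ with $x\in\mathscr A$ miss the supports of the $\alpha$ and $\beta$ terms. For such $V$, therefore, $c_FS_1$ has the required invariance and is within $O(\lambda)$ of $S^*$ in $C^2$. So $V_1$ is the $v$-space when $\lambda$ and $a$ are small. Thus $G_1=\|v\|^2+\lambda c_0$ for $v\in(-2,2)^q$ and $G_1=g$ for $v\in\mathscr U$, whence
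$$FR_1=\{\lambda(\|w\|^2-c_0)\varphi(v)\varphi(w)-\alpha g+\beta(1-g)\psi\}\varphi(z).$$

For $V$ near the $w$-space, flats through $\mathscr A$ miss the $\beta$ term. Up to a Jacobian which cancels in (2.1), the $\alpha$ term contributes
$$-\iint\alpha\{v',\,w+M(v-v',z-z')\}\,g(v')\varphi(z')\,dv'\,dz'$$
to $T_V(FR_1)(x)$. It contributes the same integral, without the factor $-g$, to $T_VF(x)$. Both have $C^2$ norm $O(a)$ as functions of $M$.

Consequently $\lambda^{-2}c_FS_2$ is within $O(a/\lambda^2)$ of $S^*$ with $v$ and $w$ interchanged, uniformly on $\Omega$ and in $C^2$ near the $w$-space. It is invariant under $w\mapsto-w$. Taking $a$ small after fixing $\lambda$, we find that $V_2$ is the $w$-space, and (5.2) follows.

If $k>2$, select disjoint blocks $z_1,\dots,z_{k-2}$ of $q$ coordinates from $z$. On $[-4,4]^p$ put
$$G=G^0+\sum_{j\le k-2}\lambda^{j+1-k}\|z_j\|^2,$$
and extend $G$ smoothly with compact support. Argue inductively for $j\le k-2$. Where $f>0$, the function $\lambda^{k-1-j}R_{j-1}$ equals $\|z_j\|^2$, plus a constant, plus a function free of $z_j$ with $C^2$ norm $O(\lambda)$. Also $F=\varphi+O(a)$ in $C^2$. The principle above shows that $V_j$ is the $z_j$-space. By independence, $G_j=\lambda^{j+1-k}\|z_j\|^2+\text{const}$.

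Hence $R_{k-2}=G^0+\text{const}$ where $f>0$, and the last two stages proceed as before. Finally, (2.4) is clear, and (2.6) holds because the $V_j$ are mutually orthogonal. □

**Proof of Theorem 4.1.** We use Lemma 5.2 with $k=2$ and $q=1$. Put $\delta=h^e$, and note that $h^r\log n\le\delta\le h$ for large $n$. All bounds below are uniform in the permitted $\theta,\theta'$.

*Step (i): a perturbation for one sample size.* Fix a $C^\infty$ function $F^\circ$ of the form (5.1), whose $\alpha$ and $\beta$ have norms strictly less than $a$. Suppose that
$$F^\circ(x)\le CB^\circ(v),\qquad\text{where } B^\circ(v)=\iint F^\circ\,dw\,dz. \tag{5.3}$$
Let $\mathscr I\subset\mathscr U$ be a closed interval at positive distance from the support of $B^\circ$. Let $\chi\ge0$ be a nonzero $C^\infty$ function supported in $\mathscr I$. Put
$$m=\exp\{(\log n)^{1/2}\},\quad b=h/m,\quad \ell=b^{s/(s+1)},\quad a_n=\ell^s/m,\quad \mu_n=b^s/m=a_n\ell.$$
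Form $F$ by adding
$$a_n\chi(v)\varphi(w/\ell)\ \text{ to }\alpha,\qquad \mu_n\chi(v)\{1+\cos(v/b)\}\ \text{ to }\beta.$$
Call these additions the spike and the ripple. Their $C^s$ norms are $O(1/m)$. Also $a_n=h^{s^2/(s+1)}n^{-o(1)}$, so that $\delta(\log n)^2=o(a_n)$. Each observation belongs to exactly one of the old part $F^\circ$, the spike and the ripple.

Where $\chi>0$ we have $g(v)=\{1+\cos(v/b)\}/\{2+\cos(v/b)\}$, whose mean over a period is $1-3^{-1/2}$. Put $A_n=c_F^{-1}a_n\varphi(0)\int\chi$. Then
$$T_{V_2}(fG_1)(0)=c_F^{-1}T_{V_2}(F^\circ G_1)(0)+\{1-3^{-1/2}+o(1)\}A_n. \tag{5.4}$$

Write $K_i=(nh)^{-1}K(-\theta'\cdot X_i/h)$. We have $|K_i|\le C(nh)^{-1}I(|w_i|\le Ch)$, so ripple points have $K_i=0$. With high probability,
$$\begin{aligned}\sum K_i&=T_{V_2}f(0)+O(\delta),&\sum K_iY_i&=T_{V_2}(fG)(0)+O(\delta),\\ \sum_{\rm spike}K_i&=A_n+O(\delta),&\sum_{\rm old}K_iG_1(X_i)&=c_F^{-1}T_{V_2}(F^\circ G_1)(0)+O(\delta).\end{aligned} \tag{5.5}$$
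Indeed, Theorem 3.1 bounds each smoothing bias by $Ch^r$, and the effect of the orientation by $C\delta$. Lemma 5.1 bounds each stochastic error by $Ch^r(\log n)^{1/2}$.

*Step (ii): the first fit at old points.* By the same argument, the normalized numerator and denominator of $\hat g_\theta(\theta\cdot x)$ are within $C\delta$ of $T_{V_1}(fG)(x)$ and $T_{V_1}f(x)$. In view of the truncation, at old points
$$|\hat g_\theta(\theta\cdot x)-G_1(x)|\le C(\log n)^2\delta/B^\circ(v).$$
By (5.3), the sum $(nh)^{-1}\sum_{\rm old}I(|w_i|\le Ch)/B^\circ(v_i)$ has bounded mean. Therefore
$$\sum_{\rm old}K_i\{\hat g_\theta(\theta\cdot X_i)-G_1(X_i)\}=o_p(a_n). \tag{5.6}$$

*Step (iii): the first fit at spike points.* For $x$ in the spike, the window about $\theta\cdot x$ contains only spike and ripple points. Their responses have means 0 and 1 respectively.

To compute the means of the normalized numerator and denominator, integrate first over the $v$-coordinate. Within the window, $\chi$ equals $\chi(v)+O(h)$. If $\sigma\le1$ is a Hölder exponent of $K$, the Fourier transform of $K$ at frequencies of order $m$ is $O(m^{-\sigma})$. This bounds the cosine term. The two means are thus
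$$c_F^{-1}\mu_n\{\chi(v)+O(m^{-\sigma})\}\quad\text{and}\quad c_F^{-1}\mu_n\{2\chi(v)+O(m^{-\sigma})\}.$$

The projected density of the new points is $O(\mu_n)$. Moreover $nh\mu_n=h^{s-2r}n^{-o(1)}$ grows like a power of $n$, because $s<r+1$. By Lemma 5.1, the stochastic errors are $o(\mu_nm^{-\sigma})$ with high probability. Hence
$$|\hat g_\theta(\theta\cdot x)-\tfrac12|\le C(\log n)^2m^{-\sigma}/\chi(v).$$
The sum $(nh)^{-1}\sum_{\rm spike}I(|w_i|\le Ch)/\chi(v_i)$ has mean $O(a_n)$, and so
$$\sum_{\rm spike}K_i\hat g_\theta(\theta\cdot X_i)=\tfrac12A_n+o_p(a_n). \tag{5.7}$$
Combining (5.4)–(5.7), we obtain
$$\hat G_2(0;\theta,\theta')-G_2(0)=-\{3^{-1/2}-\tfrac12+o_p(1)\}A_n/T_{V_2}f(0). \tag{5.8}$$

*Step (iv): a single density.* Choose disjoint closed intervals $\mathscr I_1,\mathscr I_2,\dots$ in $\mathscr U$, and start from $F_0=\varphi(x)$ and $n_0=1$. Construct $F_j$ from $F^\circ=F_{j-1}$ as in step (i), using $\mathscr I_j$ and a sample size $n_j>n_{j-1}$. Property (5.3) persists, with a constant depending on $j$. Take $n_j$ so large that:

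- the additions have $C^r$ and $C^s$ norms at most $2^{-j-1}a\,n_{j-1}^{-2}$;
- with probability at least $1-1/j$, the modulus of (5.8) exceeds $a_{n_j}/\log n_j$ for all permitted $\theta,\theta'$.

The $F_j$ converge in $C^s$ to a function $F$ of the form (5.1). Replacing $F_j$ by $F$ changes the law of a sample of size $n_j$ by $O(n_j^{-1})$ in total variation. By (5.2), it changes $G_2(0)$ by $O(n_j^{-2})$. This proves (b), and Lemma 5.2 gives (a). □

**Proof of Theorem 4.2.** We use the family of Lemma 5.2, in which $G$ and the orientations are fixed. Let $\chi$ be a $C^\infty$ function supported in $\mathscr U$, with $0\le\chi\le1$ and $\chi=1$ on a cube $\mathscr U'$. Let $a_1>0$ be a small constant.

*Step (i): two priors.* Take a nonzero $C^\infty$ function $\kappa$ supported in $(0,1)^q$, with $0\le\kappa\le1$. Put
$$c_1=\int\frac\kappa{1+\kappa},\qquad m=\lceil2\log_2n\rceil,\qquad \nu=\frac{c_1}{10m^2},\qquad \Psi(\xi)=\int\frac{\xi\kappa}{\xi\kappa+\nu}\quad(0\le\xi\le1).$$
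Then $0\le\Psi\le1$, $\Psi(0)=0$ and $\Psi(\nu)=c_1$.

Suppose a polynomial of degree at most $m$ were within $c_1/4$ of $\Psi$ on $[0,1]$. It would be bounded by 2, so by Markov's inequality its derivative would be bounded by $4m^2$. Its increase over $[0,\nu]$ would then be at most $2c_1/5$. But that increase must be at least $c_1/2$, a contradiction.

By the Hahn–Banach and Riesz theorems, there are two probability measures on $[0,1]$ with the same first $m$ moments, whose integrals of $\Psi$ differ by twice the error of best polynomial approximation (see [11]). We thus have such measures $\pi_0,\pi_1$ with
$$\int\Psi\,d\pi_1-\int\Psi\,d\pi_0\ge c_1/2. \tag{5.9}$$

*Step (ii): the densities.* Define $b$ and $\ell$ by
$$\Lambda\equiv2na_1b^{r+q}\int\kappa=\frac m{4\exp(1)},\qquad \ell^{r+q}=\nu b^r.$$
Place $N\asymp b^{-q}$ disjoint cubes $v_i+b(0,1)^q$ in $\mathscr U'$. For $\xi_1,\dots,\xi_N\in[0,1]$ put
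$$\alpha(v,w)=a_1\ell^r\chi(v)\varphi(w/\ell),\qquad \beta(v)=a_1b^r\sum_i\xi_i\kappa\{(v-v_i)/b\}.$$
These are admissible in (5.1) if $a_1$ is small and $n$ is large. Direct calculation gives
$$\int\alpha(v,w)g(v)\,dv=a_1\ell^r\varphi(w/\ell)\,Nb^q\,\bar\Psi,\qquad \bar\Psi=N^{-1}\sum_i\Psi(\xi_i).$$
So by (5.2), on $\mathscr A$,
$$G_k=H_n-\bar\Psi J_n,\qquad J_n(x)\asymp\ell^r\varphi(w/\ell), \tag{5.10}$$
where $H_n$ and $J_n$ do not depend on the $\xi_i$.

Draw the $\xi_i$ independently, either all from $\pi_0$ or all from $\pi_1$. In each case $\bar\Psi$ is within $o_p(1)$ of its mean.

*Step (iii): the mixtures cannot be distinguished.* Suppose we observe a Poisson process of design points with intensity $2nF$, together with their responses. Since $c_F\ge1$, there are at least $n$ points with high probability, and a random selection of $n$ of them is a sample from the original model. It therefore suffices to treat the Poisson experiment.

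The numbers of points from the $\beta$ term in the $N$ cubes are sufficient for $(\xi_i)$. They are independent Poisson variables with means $\Lambda\xi_i$. Expand $\exp(-\Lambda\xi)(\Lambda\xi)^j/j!$ in powers of $\xi$, and use the equality of moments. This shows that the two mixture laws of one count differ in total variation by at most
$$\sum_{j+l>m}\frac{\Lambda^{j+l}}{j!\,l!}=\sum_{u>m}\frac{(2\Lambda)^u}{u!}\le\sum_{u>m}2^{-u}\le n^{-2}.$$
The two mixture laws of all the data therefore differ by at most $Nn^{-2}\to0$.

By (5.9) and (5.10), an estimate of $G_k(0)$ with error less than $c\ell^r$ identifies the prior, apart from an event of probability $o(1)$. The same holds for an estimate of $G_k$ with $L^2(\mathscr A)$ error less than $c\ell^{r+q/2}$. Every test has error probabilities summing to at least $1-o(1)$. Since
$$\ell^{r+q}\asymp n^{-\gamma}(\log n)^{\gamma-2},$$
we obtain (4.1) and its $L^2$ version.

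*Step (iv): proof of (4.2).* Put $h=n^{-1/(2r+q)}$. Let $\kappa_0$ be even, $C^\infty$ and compactly supported, with $\int\kappa_0=0$ and $\kappa_0(0)=1$. Take
$$\beta=a_1\chi,\qquad \alpha_j(v,w)=a_1\chi(v)\{\varphi(w)+jh^r\kappa_0(w/h)\},\qquad j=0,1.$$
In both cases $g=\frac12$ where $\chi>0$. Since $\lambda c_0<\frac12$, formula (5.2) shows that the two values of $G_k(0)$ differ by at least $ch^r=c\eta$. The $\chi^2$ divergence for one observation is $O(h^{2r+q})=O(1/n)$, so that for the sample is bounded. The sum of the error probabilities of any test is therefore bounded away from 0. □

For Theorem 4.3 we first construct the fit which is subtracted. From now on put
$$t=\min(2,1/\gamma),\qquad \omega=\eta+n^{-\gamma/t}.$$
We have $1+1/r\le t\le1/\gamma$, and
$$\omega+\omega^{t\gamma}\le C(\eta+n^{-\gamma^2}). \tag{5.11}$$
This is immediate if $t=1/\gamma$. If $t=2$, it follows from $\eta\le n^{-\gamma/2}$.

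**Lemma 5.3.** *Let $(U_i,Z_i)$, $i\le n$, be independent copies of $(U,Z)$. Suppose $U\in\mathbb R^q$ has density $B$, and $E(Z\mid U)=g(U)$ with $g=A/B$. Suppose $A$ and $B$ vanish outside a fixed ball $\mathscr B$ and have $C^r$ norms bounded by a known constant. Suppose also that $|A|\le MB$ and $|Z|\le M+|\varepsilon|$, where $M\ge1$ and $\varepsilon$ is an error variable independent of $U$. Then there is an estimator $\tilde g$, bounded by $M$, such that*
$$E\int|\tilde g-g|^tB\le C\omega^t.$$

*Proof.* Consider the levels $m=1,\frac12,\frac14,\dots$ with $m\ge n^{-\gamma}$. Put
$$\delta_m=(m/n)^{r/(2r+q)}\le m,\qquad g_m=\frac A{B+m},\qquad \pi_m=\frac B{B+m}.$$
We first construct estimators satisfying
$$E\int\{(\hat g_m-g_m)^2+(\hat\pi_m-\pi_m)^2\}B\le C\delta_m^2/m. \tag{5.12}$$

A bounded subset of $C^r(\mathscr B)$ has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-q/r}$ (Kolmogorov and Tikhomirov [10]). Let $\mathscr N$ consist of the functions $A'/\{\max(B',0)+m\}$, truncated at $\pm M$, where $A'$ and $B'$ range over a $\delta_m$-net. Then $\log|\mathscr N|\le Cn\delta_m^2/m$.

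Write $D(\phi)=\int_{\mathscr B}(\phi-g_m)^2(B+m)$. Since $\delta_m\le m$, some $\phi\in\mathscr N$ satisfies $|\phi-g_m|\le C\delta_m/(B+m)$, and hence $D(\phi)\le C\delta_m^2/m$.

Let $\hat g_m$ minimize over $\mathscr N$ the sample mean of
$$l(\phi)=\phi(U)^2-2Z\phi(U)+m\int_{\mathscr B}\phi^2.$$
The variable $\zeta_\phi=l(\phi)-l(g_m)$ has mean $D(\phi)$. For $j\ge2$, its $j$th absolute central moment is at most $j!\,C^jD(\phi)$. So for a small constant $c$, its sample mean $\bar\zeta_\phi$ satisfies
$$E\exp[cn\{\tfrac12D(\phi)-\bar\zeta_\phi\}]\le1.$$
By Jensen's inequality, $E\max_{\mathscr N}\{\frac12D(\phi)-\bar\zeta_\phi\}\le(cn)^{-1}\log|\mathscr N|$. Therefore
$$\tfrac12ED(\hat g_m)\le\min_{\mathscr N}D(\phi)+(cn)^{-1}\log|\mathscr N|\le C\delta_m^2/m.$$
The same construction with $Z\equiv1$ gives $\hat\pi_m$, and proves (5.12).

Let $\hat m(u)$ be the largest level at which $\hat\pi_m(u)\ge\frac12$. Define $\tilde g(u)$ to be $\hat g_m(u)/\hat\pi_m(u)$ at that level, truncated at $\pm M$. Put $\tilde g(u)=0$ if there is no such level, or if $u\notin\mathscr B$. Since $g_m=g\pi_m$,
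$$|\tilde g-g|\le2|\hat g_m-g_m|+2M|\hat\pi_m-\pi_m|\qquad\text{where }\hat m=m.$$

Let $U$ be independent of the sample. By (5.12),
$$P\{\hat\pi_m(U)<\tfrac12\}\le P\{B(U)<3m\}+16E(\hat\pi_m-\pi_m)^2(U)\le Cm.$$
Applying this at level $2m$ gives $P\{\hat m(U)=m\}\le Cm$, a bound which is trivial for $m=1$. Applying it at the lowest level shows that, with probability at most $Cn^{-\gamma}$, no level is selected. Hölder's inequality now yields
$$E|\tilde g-g|^t(U)\le Cn^{-\gamma}+C\sum_m(\delta_m^2/m)^{t/2}m^{1-t/2}=Cn^{-\gamma}+C\eta^t\sum_mm^{1-t/(1+\gamma)}.$$
Here $t\ne1+\gamma$, because $\gamma$ is rational and less than 1. The sum is therefore geometric. Its two extreme terms contribute amounts of order $\eta^t$ and $n^{-\gamma}$. □

**Proof of Theorem 4.3.** Divide the sample into $3k$ equal blocks, three for each stage. Since $k$ is fixed, we may write $n$ for the size of a block. Put $h=n^{-1/(2r+q)}$. In this proof, $K$ is a compactly supported $C^\infty$ function on $\mathbb R^p$ with integral 1 and vanishing moments of orders $1,\dots,r$, and $K_h=h^{-p}K(\cdot/h)$. All bounds are uniform over $\mathscr F_k(L)$.

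*Step (i): the estimator.* Suppose the stages $i<j$ have produced subspaces $\hat V_i$, and ridge functions $\tilde G_i$ along them with $|\tilde G_i|\le2^{i-1}L$. Put
$$Z=Y-\sum_{i<j}\tilde G_i(X),\qquad \tilde R=G-\sum_{i<j}\tilde G_i.$$
From the first block of stage $j$, form
$$\hat f=n^{-1}\sum_lK_h(\cdot-X_l),\qquad \hat H=n^{-1}\sum_lZ_lK_h(\cdot-X_l),\qquad \hat g_V=T_V\hat H/T_V\hat f.$$
Thus $\hat g_V$ is a $q$-variate kernel estimator.

Using the second block, let $\hat V_j$ minimize
$$\hat Q(V)=n^{-1}\sum_lI(X_l\in\mathscr A)\{\hat g_V(X_l)^2-2Z_l\hat g_V(X_l)\}$$
subject to $\|\Pi_V\Pi_{\hat V_i}\|\le1-1/(2L)$ for all $i<j$. If no minimizer exists, choose $\hat V_j$ arbitrarily.

From the third block, compute two fits along $\hat V_j$. The first, $\hat G_j$, is the kernel estimator just described. The second, $\tilde G_j$, is the estimator of Lemma 5.3 with $M=2^{j-1}L$.

We prove by induction on $j$ that
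$$d(\hat V_j,V_j)=O_p(\omega),\qquad \|\tilde G_j-P_{\hat V_j}R_{j-1}\|_t=O_p(\omega). \tag{5.13}$$
Assume (5.13) for the earlier stages. Write $R=R_{j-1}$, $D=\tilde R-R$ and $g_V=P_VR$. Let
$$\Omega'=\{V:\|\Pi_V\Pi_{V_i}\|\le1-1/(3L)\text{ for all }i<j\}.$$
With high probability the search set contains $V_j$ and lies in $\Omega'$, and every member of $\Omega'$ is transversal to each $\hat V_i$, $i<j$, with $\tau=1/(4L)$. We work on this event. Expectations below are conditional on the earlier stages.

*Step (ii): inherited errors.* We have
$$-D=\sum_{i<j}\{(\tilde G_i-P_{\hat V_i}R_{i-1})+(P_{\hat V_i}R_{i-1}-P_{V_i}R_{i-1})\}.$$
By (5.13) and Theorem 3.2, on the support of $f$ the function $|D|$ is dominated by a sum of bounded ridge functions along the $\hat V_i$ and $V_i$. Each has $\|\cdot\|_t$ norm $O_p(\omega)$. Being bounded, each also has $\|\cdot\|_{1/\gamma}$ norm $O_p(\omega^{t\gamma})$. Thus $\|D\|_t=O_p(\omega)$, and Theorem 3.3 gives
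$$\sup_{V\in\Omega'}\sup_xT_V(f|D|)(x)=O_p(\omega^{t\gamma}),\qquad \sup_{V\in\Omega'}\int T_V(f|D|)\,d\mu=O_p(\omega). \tag{5.14}$$
Furthermore,
$$\int_{\mathscr A}\{T_{V_j}(fD)\}^2=O_p(\omega^2). \tag{5.15}$$
If $t=1/\gamma$ this follows from (5.14). If $t=2$ it follows from $\|P_VD\|_2\le\|D\|_2$.

*Step (iii): kernel errors.* Put $\Delta_1=\hat H-f\tilde R$, $\Delta_2=\hat f-f$ and $\Delta_3=fD$. For $i=1,2$, and with suprema over $V\in\Omega'$ and $\|x\|\le L$, we claim that
$$\sup E\{T_V(x^\iota\Delta_i)(x)\}^2\le C\eta^2,\qquad|\iota|\le1, \tag{5.16}$$
$$\sup\{|T_V(x^\iota\Delta_i)(x)|+\|\nabla T_V(x^\iota\Delta_i)(x)\|\}=o_p(1),\qquad|\iota|\le2. \tag{5.17}$$

For the bias, let $H$ be $f\tilde R$ or $f$, and use the identity
$$x^\iota(K_h*H)=\sum_{\iota'\le\iota}\binom\iota{\iota'}h^{|\iota'|}(x^{\iota'}K)_h*(x^{\iota-\iota'}H).$$
The operator $T_V$ commutes with convolution. By Theorem 3.1, each $T_V(x^{\iota-\iota'}H)$ has bounded $C^r$ norm. The moment conditions on $K$ therefore make the bias $O(h^r)$ in (5.16), and $O(h)$ in (5.17).

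The random summands are bounded by $C(1+|\varepsilon|)h^{-q}I\{\|\Pi_V(x-X)\|\le Ch\}$, and their gradients by $h^{-1}$ times this. The variance in (5.16) is thus $O(n^{-1}h^{-q})=O(\eta^2)$. Lemma 5.1 gives (5.17), since $nh^{q+2}=h^{2-2r}$.

It follows that, with high probability, $T_V\hat f\ge c$ on $\mathscr A$ for all $V\in\Omega'$. On $\mathscr A$ we then have
$$e_V\equiv\hat g_V-g_V=(T_V\Delta_1+T_V\Delta_3-g_VT_V\Delta_2)/T_V\hat f. \tag{5.18}$$
By Theorem 3.1 and (5.17), with high probability the functions $R$, $g_V$, $\hat g_V$ and $T_V\hat f$ are bounded and Lipschitz with fixed constants, both in $x\in\mathscr A$ and along arcs in $\Omega'$.

*Step (iv): orientation.* Put $Q(V)=\int_{\mathscr A}(g_V^2-2g_VR)f$, which differs from $S_j(V)$ by a constant. Let $\bar Q(V)$ be the mean of $\hat Q(V)$ given the first block. Then
$$\bar Q(V)-Q(V)=2\Lambda(V)+\int_{\mathscr A}e_V^2f-2\int_{\mathscr A}\hat g_VDf,\qquad \Lambda(V)=\int_{\mathscr A}e_V(g_V-R)f. \tag{5.19}$$

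The summands of $\hat Q$, and their derivatives along arcs, are bounded by $C(1+|\varepsilon|)$. Since $K$ is smooth, with high probability they are Lipschitz in $(V,N)$ with constant $n^C(1+|\varepsilon|)$. By Lemma 5.1, $\hat Q-\bar Q$ and its derivatives along arcs are uniformly $O_p\{(n^{-1}\log n)^{1/2}\}=o_p(\eta)$.

Together with (5.14) and (5.17)–(5.19), this gives $\sup_{\Omega'}|\hat Q-Q|=o_p(1)$. By (2.5), $\delta\equiv d(\hat V_j,V_j)=o_p(1)$. In particular, the arc from $V_j$ to $\hat V_j$ lies in $\Omega'$ with high probability.

By (5.18), $\Lambda(V)$ is a sum of three terms $\int_{\mathscr A}m_VT_V\Delta_i$, where each multiplier $m_V$ is bounded and Lipschitz, in $x$ and along arcs. Apply (3.2) with $H=\Delta_i$, and then the divergence theorem. For almost every $u$, the derivative of such a term along the arc is
$$\int_{\mathscr A}\{(\partial_um_{V(u)})\,T_{V(u)}\Delta_i-\nabla m_{V(u)}\cdot\Gamma_u\}+\int_{\partial\mathscr A}m_{V(u)}\,\Gamma_u\cdot\mathbf n,$$
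where $\mathbf n$ is the outward normal. Hence
$$|\Lambda(\hat V_j)-\Lambda(V_j)|\le C\delta\sup_u\sum_{i\le3}\sum_{|\iota|\le1}\int|T_{V(u)}(x^\iota\Delta_i)|\,d\mu.$$
The terms with $i=3$ are $O_p(\omega)$, by (5.14). For $i=1,2$, formulae (3.2) and (5.17) allow $V(u)$ to be replaced by $V_j$ at a cost of $\delta\,o_p(1)$. After that replacement (5.16) applies. Therefore
$$|\Lambda(\hat V_j)-\Lambda(V_j)|\le\delta\,O_p(\omega)+\delta^2o_p(1).$$

The last term in the expansion (5.19) changes by at most $C\delta\|D\|_1=\delta\,O_p(\omega)$ along the arc. The middle term is nonnegative at $\hat V_j$. At $V_j$ it is $O_p(\omega^2)$, by (5.15), (5.16) and (5.18). Since $\hat Q(\hat V_j)\le\hat Q(V_j)$, we conclude that
$$\delta^2/L\le(Q-\hat Q)(\hat V_j)-(Q-\hat Q)(V_j)\le\delta\,O_p(\omega)+O_p(\omega^2)+\delta^2o_p(1).$$
Thus $\delta=O_p(\omega)$, which is the first part of (5.13).

*Step (v): curves.* Condition on the first two blocks. By Theorem 3.1, Lemma 5.3 applies with $A=T_{\hat V_j}(f\tilde R)$ and $B=T_{\hat V_j}f$. It gives $\|\tilde G_j-P_{\hat V_j}\tilde R\|_t=O_p(\omega)$. Since $\|P_{\hat V_j}D\|_t\le\|D\|_t=O_p(\omega)$, the second part of (5.13) follows, and the induction is complete.

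Finally, for $x\in\mathscr A$,
$$\hat G_j(x)-G_j(x)=(\hat G_j-P_{\hat V_j}\tilde R)(x)+P_{\hat V_j}D(x)+(P_{\hat V_j}R-P_{V_j}R)(x).$$
The first term is $O_p(\eta)$, by (5.16) applied to the third block. The second is $O_p(\omega^{t\gamma})$, by (5.14). The third is $O_p(\omega)$, by Theorem 3.2. Taking $j=k$ and using (5.11) gives the stated rates. When $k=1$ we have $D=0$, and the bounds for $\hat V_1$ and $\hat G_1(x)$ hold with $\eta$ in place of $\omega$. □
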